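# A Local Overlap Theory of Contrastive Learning from Masked Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmentation overlap theory attributes the success of contrastive learning to views shared by different images of a class. In high dimension, a training set of subexponential size contains almost no such views. Existing general guarantees avoid this difficulty by assuming that a small encoder class can already express the classes. We remove that assumption for augmentations that reveal random patches, including masking at any constant rate. Our main hypothesis is *local overlap*: within a class, the images that could have produced any given view form a well-connected augmentation graph. For masking this is equivalent to spectral independence, and it imposes no parametric form. We prove that local overlap and label consistency force the label to be a simple function of polynomials of polylogarithmic degree. Hence InfoNCE over one fixed architecture recovers the classes from quasi-polynomially many images. If the label error of the augmentation is exponentially small, the degree is constant and spectral contrastive learning succeeds in polynomial time. The key step is a reverse data processing inequality: two such classes cannot separate abruptly as more of the image is revealed. Ordinary intra-class overlap does not give these low-degree approximations.

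## 1 Introduction

Contrastive learning trains an encoder to match two augmented views of one image and to distinguish them from views of other images. The objective never mentions classes, yet the representations separate them. Wang et al. (2022) and Zhang, Wang and Wang (2025) explain this by *augmentation overlap*. Images of one class share views, so aligning positive pairs pulls the whole class together.

Saunshi et al. (2022) raised a basic objection. In high dimension, a view almost always identifies the training image that produced it. An unrestricted encoder can then minimize the loss and learn nothing about classes. Overlap may still exist in the population, but using it requires an encoder class that is small enough to generalize and rich enough to express the labels. HaoChen et al. (2021) and HaoChen and Ma (2023) assume that such a class is given. This leaves the following question.

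> *Can overlap in the population itself guarantee that a small, fixed encoder class learns the labels, when the training images have essentially no overlap?*

We answer yes for random-patch augmentations, provided that overlap persists after conditioning on a view. The paper is organized as follows.

- In Section 2 we review earlier work, and in Section 3 we describe the model.
- In Section 4 we introduce local overlap and prove that it rules out abrupt separation of classes.
- In Section 5 we show that labels have low degree. We derive a quasi-polynomial sample bound for InfoNCE and a polynomial-time guarantee for spectral contrastive learning.
- In Section 6 we show that these guarantees hold far below the sample size at which training images overlap, and that a global spectral gap cannot replace local overlap.

All proofs are in Appendix A.

## 2 Related Work

***1) View of Downstream Guarantees.*** Arora et al. (2019) assume that positive pairs are conditionally independent given the label. Zhang et al. (2025) replace this by intra-class connectivity together with an alignment assumption on the learned encoder. J. Wang et al. (2026) unify such conditions through a discrepancy of the learned encoder. The finite-sample theorem of HaoChen et al. (2021) assumes that the encoder class contains a population minimizer.

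***2) View of Inductive Biases.*** HaoChen and Ma (2023) assume that the architecture implements the cluster indicators. Parulekar et al. (2023) also impose compatibility between the function class and the clusters. Wen and Li (2021) analyze training in a specific sparse coding model. Here we derive the required expressivity from overlap, for a nonparametric family of distributions.

***Polynomial Approximation and Mixtures.*** Klartag and Putterman (2023) proved that a Rayleigh quotient is monotone along the heat flow of a log-concave measure. This yields dimension-free polynomial approximation for strongly log-concave measures, as announced by Bizeul and Klartag (see arXiv:2612.44755 and arXiv:2612.27425). Chandrasekaran et al. (2026) obtain low-degree approximation for discrete measures through the localization schemes of Chen and Eldan (2022). Our Lemma A.2 is a Poisson counterpart of these results, and its idea is theirs.

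Those results concern one well-connected measure. A mixture of separated classes is not well connected, and approximating a label on each class separately is trivial. The difficulty is to find one polynomial that works on different classes. We do this by applying a backward uniqueness argument, in the style of Lions and Malgrange (1960), to the difference of their posterior means. Familiar efficient algorithms for mixtures instead use product components (Feldman et al., 2008) or separated means or covariances (Jia and Vempala, 2019; Liu and Li, 2022).

## 3 Problem Setup

***Images and Views.*** There are $d\ge3$ possible *glimpses*, such as pairs (location, patch content). We identify an image with the vector $U\in[0,1/b]^d$ of rates at which the augmentation produces them. Here $b\in(0,1)$ is a constant, and $\sum_aU_a$ is the same for all images. The label $y$ is uniform on $[K]$, where $K\ge2$, and class $j$ has image law $\mu_j$.

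Given $U$, let $X_t\in\mathbb N^d$ have independent Poisson process coordinates with rates $U_a$. A *view* is $X=X_1$, and a smaller $t$ means a stronger augmentation. A positive pair $(X,X^+)$ consists of two independent views of one image. The model includes two basic cases.

- **Masking.** An image consists of $r$ tokens from a finite alphabet, each kept with probability $p\in(0,1)$. Take $U$ to be $-\log(1-p)$ times its one-hot encoding. Then $X$ is the masked image with random multiplicities, which a learner can generate by itself.
- **Jittered patches.** Small, possibly overlapping patches are sampled at random locations and passed through a noisy channel.

***Contrastive Pretraining.*** For an encoder $f$ into the unit sphere of $\mathbb R^m$, we use the InfoNCE loss of Zhang et al. (2025) with inverse temperature $\beta>0$:
$$\mathcal L(f)=\mathbb E\Big[-\beta f(X)^\top f(X^+)+\log\frac1M\sum_{l=1}^Me^{\beta f(X)^\top f(X_l^-)}\Big].$$
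The negatives are views of independent images. The empirical loss averages $n$ independent tuples.

We also use the empirical spectral contrastive loss (HaoChen et al., 2021), for unnormalized $f$:
$$-2\,\hat{\mathbb E}f(X)^\top f(X^+)+\|\hat{\mathbb E}f(X)f(X)^\top\|_F^2.$$

***Downstream Evaluation.*** We write $\mathrm{Err}(f)$ for the error on fresh views of the mean classifier $\arg\max_jf(X)^\top\mathbb E[f(X)\mid y=j]$.

Throughout, $c,C>0$ depend only on $b$ and on the constant $\gamma$ below, unless further dependence is indicated.

## 4 From Global to Local Overlap

Write $u^x=\prod_au_a^{x_a}$, and write $x+a$ for $x$ with one more glimpse $a$. Call $x$ *feasible* for class $j$ if $\mathbb E_jU^x>0$. Given the view $x$, a class-$j$ image has law $\mu_{j,x}(du)\propto u^x\mu_j(du)$. Let $\lambda^j(x)$ and $\Sigma^j(x)$ be the mean and covariance of this law.

**Assumption 4.1 (Nondegeneracy).** All classes have the same feasible views, and $\lambda^j_a(x)\ge b$ whenever $x+a$ is feasible.

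This is automatic if jitter gives every glimpse a rate of at least $b$. For masking, it says that conditional token probabilities are bounded below.

The augmentation graph of an image law has *spectral gap at least $\gamma$* if $\frac12\mathbb E(g(X)-g(X^+))^2\ge\gamma\operatorname{Var}g(X)$ for all square-integrable $g$.

**Assumption 4.2 (Local Overlap).** For every class $j$ and feasible $x$, the augmentation graph of $\mu_{j,x}$ has spectral gap at least $\gamma$.

The case $x=0$ is the usual quantitative form of intra-class connectivity.

**Assumption 4.3 (Label Consistency).** Some rule $\hat y$, of arbitrary complexity, satisfies $\Pr(\hat y(X_{1/2})\ne y)\le\alpha$.

**Proposition 4.4.** *Assumption 4.2 implies $\Sigma^j(x)\preceq\gamma^{-1}\operatorname{diag}\lambda^j(x)$ for all $j,x$. Conversely, if $\Sigma^j(x)\preceq L\operatorname{diag}\lambda^j(x)$ for all $j,x$, then Assumption 4.2 holds with $\gamma=e^{-L}$.*

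For masking, this covariance condition is spectral independence (Anari et al., 2020). It covers products of arbitrary blocks of bounded size, bounded-degree Markov random fields in the Dobrushin regime (Blanca et al., 2022), and Ising models with interactions of small operator norm (Eldan et al., 2022).

Let $D(t)=D_{ij}(t)$ be the KL divergence of the law of $X_t$ in class $j$ from its law in class $i$. Data processing says that $D$ is nondecreasing. Local overlap gives a converse.

**Theorem 4.5 (No Abrupt Separation).** *Under Assumptions 4.1 and 4.2, if $0<t\le s\le1$ and $D(s)>0$, then*
$$D(t)\ge(t/s)^{\nu(s)}D(s),\qquad \nu(s)=C\Big(1+\frac{\log_+(d/D(s))}{\log(2/s)}\Big).$$

**Corollary 4.6.** *If, in addition, $\mu_i$ and $\mu_j$ have the same moments up to degree $k$, then $D(1)\le Cd\,e^{-ck}$.*

For masking, marginals on $O(\log d)$ tokens therefore determine the law of the entire view, up to small error. For general distributions, even agreement on all sets of a small linear size does not suffice. That is the phenomenon of bounded indistinguishability (Bogdanov et al., 2016).

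## 5 Downstream Guarantees without Realizability

### 5.1 Low-Degree Labels and the InfoNCE Loss

**Theorem 5.1 (Labels Have Low Degree).** *Let Assumptions 4.1–4.3 hold and let $\varepsilon\in(0,\frac12)$. There are polynomials $P_{ij}$, $i\ne j$, of degree at most $C\log^3(d/\varepsilon)\log^2(K/\varepsilon)$ such that, with probability at least $1-8\alpha-\varepsilon$,*
$$P_{iy}(X)\ge\tfrac34\quad\text{and}\quad P_{yi}(X)\le\tfrac14\qquad\text{for all }i\ne y.$$

Let $\mathcal F_k$ be the following encoder class. The monomials of degree at most $k$ feed a ReLU network with hidden widths $K^2$ and $K$ and a linear output in $\mathbb R^m$. The output is normalized, with zero sent to a fixed unit vector. This class does not depend on the data distribution.

**Theorem 5.2 (Guarantee for InfoNCE).** *Let Assumptions 4.1–4.3 hold, with $M\ge2$ and $m\ge K-1$. Suppose that*
$$\gamma_*:=\frac{e^{\beta'}-1}{e^{\beta'}+K-1}\le\frac\gamma2,\qquad\beta'=\frac{\beta K}{K-1}.$$
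*For $\varepsilon\in(0,\frac12)$, take $k=\lceil C_\beta\log^5(dK/\varepsilon)\rceil$ and $n\ge(dKm/\varepsilon)^{C_\beta k}\log M$. With probability at least $0.99$, every $f\in\mathcal F_k$ whose empirical loss is within $\eta$ of the infimum satisfies*
$$\mathrm{Err}(f)\le C_\beta K(\alpha+\eta)+\varepsilon.$$

The temperature condition holds for all small $\beta$. For the value $\beta=1$ used by Zhang et al. (2025), it holds whenever $K\ge13/\gamma$.

### 5.2 Learning in Polynomial Time

The degree becomes constant when a polynomially small fraction of the glimpses carries some information about the class:
$$D_{ij}(d^{-\kappa})\ge1\qquad\text{for all }i\ne j.\tag{S}$$

**Theorem 5.3 (Guarantee in Polynomial Time).** *Let Assumptions 4.1 and 4.2 hold. Fix $A,\rho>0$ and $\kappa\in(0,1]$, and let $d$ be sufficiently large.*

*(a) Suppose that (S) holds and $K$ is fixed. For a constant $k$ independent of $d$, there are polynomials $P_j$ of degree at most $k$ with*
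$$\mathbb E(P_j(X)-\mathbf 1\{y=j\})^2\le d^{-A}.$$
*Given $d^{O(1)}$ unlabeled images, with probability at least $0.99$, every minimizer of the empirical spectral contrastive loss over degree-$k$ polynomial maps into $\mathbb R^K$ admits a linear probe with error at most $d^{-A}$. A minimizer is computed by one eigendecomposition of size $d^{O(1)}$.*

*(b) Suppose that (S) holds and $K\le d^{\kappa/10}$. With probability at least $0.99$, recursive use of this loss recovers the labels, up to a permutation, with error at most $d^{-A}$. The time and sample size are at most $d^{C_\kappa}$, where the exponent does not depend on $K$ or $A$.*

*(c) If $K\le d$ and Assumption 4.3 holds with $\alpha\le e^{-\rho d}$, then (S) holds for some $\kappa$ depending only on $\rho,b,\gamma$.*

Part (c) is the counterpart of the perfect label consistency considered by Zhang et al. (2025). It requires no separation of means or covariances.

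Condition (S) is also necessary for the approximation in (a). By the Charlier expansion (2) below, $\mathbb E[P_j(X)\mid U]$ has an unbiased estimator from $X_t$ whose conditional variance is at most $t^{-k}$ times that of $P_j(X)$. At $t=d^{-A/(2k)}$, this estimator still separates the classes with vanishing error.

## 6 Analysis of the Overlap Assumptions

**Proposition 6.1.** *Consider masking of $r$ tokens with keep probability $p$.*

*(a) **No overlap in the training set.** Suppose that the alphabet has at least two symbols and all conditional token probabilities are at least $b_0$. Among $n$ independent images, a view of the first is consistent with another image with probability at most $n(1-pb_0)^r$.*

*(b) **Logarithmic degree is needed.** There are two classes satisfying Assumptions 4.1–4.3, with $\alpha\to0$, on which every polynomial of degree below $c_p\log r$ has the same mean.*

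*(c) **Global overlap is not enough.** For some constant $p$, there are two classes satisfying Assumption 4.1, each with a constant spectral gap, and with $\alpha\le e^{-\Omega(r)}$, on which every polynomial of degree below $cr$ has the same mean.*

By (a), the guarantees of Section 5 hold when shared views in the training set have exponentially small probability. By (b), the logarithm in Corollary 4.6 is optimal. By (c), the degree in Theorem 5.3(a) can jump from constant to linear if Assumption 4.2 is imposed only at $x=0$.

## 7 Conclusion

For random-patch augmentations, local overlap supplies the inductive bias that the overlap theory was missing. It forces the labels into a known low-degree class, so the training images need not overlap.

The results have three limits. Views consist of independently sampled patches, so a single large contiguous crop is not covered. Theorem 5.2 concerns empirical minimizers and does not analyze gradient descent. Without (S), we bound the sample size but give no efficient algorithm.

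## Appendix A. Proofs

### A.1 Preliminaries and Proof of Proposition 4.4

Fix a class and omit its index. Put $|x|=\sum_ax_a$ and $\nabla_ag(x)=g(x+a)-g(x)$. The law of $X_t$ is $p_t(x)\propto t^{|x|}\mathbb E[U^x]/x!$. The process is Markov and jumps from $x$ to $x+a$ at rate $\lambda_a(x)=\mathbb EU^{x+a}/\mathbb EU^x$. Thus
$$(x_a+1)p_t(x+a)=t\lambda_a(x)p_t(x),\qquad\lambda_a\nabla_a\lambda_{a'}=\Sigma_{aa'}.\tag1$$
Define $\Gamma(g)=\sum_a\lambda_a\|\nabla_ag\|^2$. Terms involving infeasible points have weight zero and are omitted. Our functions grow at most exponentially in $|x|$, and $|X_t|$ is Poisson, so we may differentiate under expectations. We use three further facts.

*Conditioning.* Given $X_\tau=x$, the process $X_{\tau+\cdot}-x$ follows the same model with image laws $\mu_{j,x}$. These satisfy Assumptions 4.1 and 4.2 with the same constants. In particular, $\lambda_ap_t/\lambda_a(0)$ is the law of $X_t$ when the image law is conditioned on one glimpse $a$.

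*Thinning.* For $t\le s$, we obtain $X_t$ from $X_s$ by keeping each glimpse with probability $t/s$. The operator $T_{t/s}h(x)=\mathbb E[h(X_t)\mid X_s=x]$ does not depend on the class and preserves polynomial degree. It satisfies $\nabla_aT_\theta=\theta T_\theta\nabla_a$.

*Charlier expansion.* For a polynomial $P$ of degree at most $k$,
$$\mathbb E[P(X_t)^2\mid U]=\sum_{|w|\le k}\frac{(tU)^w}{w!}\,\mathbb E[\nabla^wP(X_t)\mid U]^2.\tag2$$
Applying this also to each $\nabla_aP$ gives
$$t\,\mathbb E\Gamma(P)(X_t)=t\,\mathbb E\sum_aU_a(\nabla_aP(X_t))^2\le k\,\mathbb EP(X_t)^2.\tag3$$

**Proof of Proposition 4.4.** Apply the gap inequality for $\mu_{j,x}$ to $g(X)=v^\top X$. It gives $\sum_a\lambda_av_a^2\ge\gamma v^\top\Sigma v$.

The converse is the variance conservation argument of Chen and Eldan (2022). For bounded $h$, let $F(x)=\mathbb E[h(U)\mid x]$. Then $\nabla_aF=\operatorname{Cov}(h,U_a\mid x)/\lambda_a$, so $\Gamma(F)=\operatorname{Cov}(h,U^\top\nabla F\mid x)$. Cauchy–Schwarz gives $\Gamma(F)\le L\operatorname{Var}(h\mid x)$.

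Since $\frac d{dt}\mathbb E\operatorname{Var}(h\mid X_t)=-\mathbb E\Gamma(F)$, we obtain $\operatorname{Var}\mathbb E[h\mid X]\le(1-e^{-L})\operatorname{Var}h$. The adjoint operator $g\mapsto\mathbb E[g(X)\mid U]$ obeys the same bound, which is the claimed gap. ∎

### A.2 A Frequency Inequality

Let $F(t,x)$ be vector valued and continuously differentiable in $t$. With expectations taken at $x=X_t$, set
$$G=\partial_tF+\sum_a\lambda_a\nabla_aF,\qquad\varphi=\mathbb E\|F\|^2,\qquad\mathcal E=\mathbb E\Gamma(F),\qquad N=t\mathcal E/\varphi.$$

**Lemma A.1.** *If $\|G\|\le\Lambda\|F\|$ pointwise, then wherever $\varphi>0$,*
$$N'\ge-N/\gamma-\Lambda^2t,\qquad|t\varphi'/\varphi-N|\le2\Lambda t.\tag4$$
*Moreover, for $s\le1$ and every $g$ of polynomial growth,*
$$\operatorname{Var}g(X_s)\le Cs\,\mathbb E\Gamma(g)(X_s).\tag5$$

**Proof.** Dynkin's formula gives $\varphi'=\mathcal E+2\mathbb E\langle F,G\rangle$, which proves the second part of (4). Write $v_a=\nabla_aF$ and $\lambda_{aa'}(x)=\lambda_a(x)\lambda_{a'}(x+a)$, which is symmetric in $a,a'$. Put
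$$\mathcal H=\mathbb E\sum_{a,a'}\lambda_{aa'}\|\nabla_{a'}v_a\|^2,\qquad\mathcal C=\mathbb E\sum_{a,a'}\Sigma_{aa'}\langle v_a,v_{a'}\rangle\le\mathcal E/\gamma.$$
The measure $\lambda_ap_t$ evolves with jump rates $\lambda_{a'}(x+a)$. By (1),
$$\Big(\partial_t+\sum_{a'}\lambda_{a'}(x+a)\nabla_{a'}\Big)v_a=\nabla_aG-\sum_{a'}\frac{\Sigma_{aa'}}{\lambda_a}v_{a'}.$$
Apply Dynkin's formula to $\|v_a\|^2$ under this measure and sum over $a$:
$$\mathcal E'=\mathcal H-2\mathcal C+2\mathbb E\sum_a\lambda_a\langle v_a,\nabla_aG\rangle.\tag6$$

Next define $J(x)=\sum_a\big(\frac{x_a}tv_a(x-a)-\lambda_av_a(x)\big)$. By (1), $\mathbb E\langle J,H\rangle=\mathbb E\sum_a\lambda_a\langle v_a,\nabla_aH\rangle$ for every $H$. Direct calculation gives
$$\nabla_aJ=\frac{v_a}t+\sum_{a'}\Big(\frac{x_{a'}}t\nabla_av_{a'}(x-a')-\lambda_{a'}(x+a)\nabla_av_{a'}-\frac{\Sigma_{aa'}}{\lambda_a}v_{a'}\Big).$$
Take $H=J$. By (1), the first two terms inside the sum contribute
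$$\mathbb E\sum_{a,a'}\lambda_{aa'}\langle v_a(x+a')-v_a(x),\nabla_av_{a'}\rangle=\mathcal H.$$
We obtain a Bochner identity of the type used by Boudou et al. (2006):
$$\mathbb E\|J\|^2=\mathcal E/t+\mathcal H-\mathcal C.$$

Let $\omega=\mathcal E/\varphi$ and $R=J-\omega F$. Since $\mathbb E\langle J,F\rangle=\mathcal E$, we have $\mathbb E\|J\|^2=\mathbb E\|R\|^2+\omega\mathcal E$. Combining these identities,
$$\varphi\omega'=\mathcal E'-\omega\varphi'=\mathbb E\|R\|^2+2\mathbb E\langle R,G\rangle-\mathcal E/t-\mathcal C\ge-\Lambda^2\varphi-(1/t+1/\gamma)\mathcal E.$$
This proves (4).

For (5), take $F(t,x)=\mathbb E[g(X_s)\mid X_t=x]$, so that $G=0$. Then (6) gives $\mathcal E'\ge-2\mathcal E/\gamma$. Hence $\operatorname{Var}g(X_s)=\int_0^s\mathcal E\le se^{2/\gamma}\mathcal E(s)$. ∎

**Lemma A.2.** *Let $0<t<s\le1$, let $h$ take values in $[0,1]$, and put $H=T_{t/s}h$. The projection $P$ of $H$ onto polynomials of degree at most $k$ in $L^2(p_s)$ satisfies $\mathbb E(H-P)^2\le(t/s)^{ck}$.*

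**Proof.** Put $g=H-P$ and $F(\tau,x)=\mathbb E[g(X_s)\mid X_\tau=x]$, so that $G=0$. With $\theta=\tau/s$,
$$p_\tau(x)F(\tau,x)=\mathbb E\Big[g(X_s)\binom{X_s}x\theta^{|x|}(1-\theta)^{|X_s|-|x|}\Big].$$
The coefficient of $\theta^l$ multiplying $g$ is a polynomial of degree at most $l$. By orthogonality, the right side is $O(\tau^{k+1})$ as $\tau\to0$. Hence $F(\tau,x)=O(\tau^{k+1-|x|})$ for feasible $x$ with $|x|\le k$. Also, $F$ has polynomial growth uniformly in $\tau$. Together these give $\varphi(\tau)=O(\tau^{k+1})$.

Suppose $\varphi(\tau)>0$ and put $\nu=e^{1/\gamma}N(\tau)$. By (4), $N\le\nu$ at earlier times for as long as $\varphi$ is positive. Integration gives $\varphi(\tau')\ge(\tau'/\tau)^\nu\varphi(\tau)$, so positivity persists for all $0<\tau'\le\tau$. Letting $\tau'\to0$ forces $\nu\ge k+1$.

Thus $N\ge ck$ wherever $\varphi>0$, and $\varphi(t)\le(t/s)^{ck}\mathbb Eg^2$. Finally, $\mathbb Eg^2=\mathbb E[g(X_s)h(X_t)]\le\sqrt{\varphi(t)}$. ∎

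### A.3 Proofs of Theorem 4.5 and Corollary 4.6

Work under class $j$, and define
$$\ell(x)=\log\frac{\mathbb E_jU^x}{\mathbb E_iU^x},\qquad\delta=\lambda^j-\lambda^i,\qquad I(t)=\mathbb E_j\|\delta(X_t)\|^2.$$
Then $e^{\ell(X_t)}$ is the likelihood ratio of $X_t$, and also of the path up to time $t$. We have $\nabla_a\ell=\log(\lambda^j_a/\lambda^i_a)$ and $\sum_a\delta_a=0$. Therefore
$$D'=\mathbb E_j\sum_a\big[\lambda_a^j\log(\lambda_a^j/\lambda_a^i)-\delta_a\big].$$
Nonzero rates lie in $[b,1/b]$, so
$$cI\le D'\le CI,\qquad I\le Cd,\qquad|\nabla_a\ell|\le C,\qquad\Gamma(\ell)\le C\|\delta\|^2.\tag7$$

The key observation is that $\delta$ satisfies a linear equation with bounded coefficients. Because the total rate is constant, (1) gives $\sum_a\lambda_a\nabla_a\lambda=0$ in each class. So for $F=\delta$,
$$G=-\sum_a\delta_a\nabla_a\lambda^i=-\Sigma^i(\delta/\lambda^i),\qquad\|G\|\le\frac{\|\delta\|}{\gamma b^2}.$$
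Similarly, the matrix with columns $\nabla_a\delta$ has operator norm at most $2/(\gamma b^2)$.

Lemma A.1 now applies with $\varphi=I$. For $t\le\tau\le2$ we get $I(t)\le CI(\tau)$ and, if $I(t)>0$, also $N(t)\le C(1+N(\tau))$. Integrating the second part of (4) over $[s,2]$ gives
$$\log\frac{I(2)}{I(s)}\ge(cN(s)-1)\log\frac2s-C.$$
Since $I(2)\le Cd$, it follows that
$$N(s)\le C\Big(1+\frac{\log_+(d/I(s))}{\log(2/s)}\Big).\tag8$$

We have $I(s)\ge cD(s)$. Hence $tI'/I\le\nu$ on $(0,s]$, where $\nu$ has the form of $\nu(s)$. Positivity of $I$ persists as in Lemma A.2. Thus $\int_0^tI\ge tI(t)/(\nu+1)$. After enlarging the constant in $\nu(s)$,
$$tI(t)\le\nu(s)D(t)\quad\text{and}\quad tD'(t)\le\nu(s)D(t)\qquad(t\le s).\tag9$$
Integrating the second inequality proves the theorem. For later use, (7) and $I(t)\le CI(\tau)$ also give
$$D(t)/t\le CD(s)/s\le C'd\qquad(t\le s\le1).\tag{10}$$

If the moments agree up to degree $k$, then $\ell(x)=0$ for $|x|\le k$. Hence $D(t)=O(t^{k+1})$. So either $D(1)=0$ or $\nu(1)\ge k+1$, which together with (10) proves the corollary. ∎

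### A.4 Proof of Theorem 5.1

**Lemma A.3.** *Let $t\le1$ and $q\ge1$. Under class $j$, with probability at least $1-2e^{-q}$, both*
$$\sup_{\tau\le t}\|\delta(X_\tau)\|^2\le C(I(t)+q^2\log d)\quad\text{and}\quad|\ell(X_t)-D(t)|\le\tfrac12D(t)+C_0q^2\log d.$$
*Here $C_0\ge1$ depends only on $b,\gamma$.*

**Proof.** We use a John–Nirenberg argument. Suppose $|\nabla_ag|\le B$. Let $W_\tau$ and $\sigma_\tau^2$ be the conditional mean and variance of $g(X_t)$ given $X_\tau$. A glimpse $a$ changes $W$ by
$$\big(\mathbb E[U_a\nabla_ag(X_t)]+\operatorname{Cov}(U_a,g(X_t))\big)/\lambda_a,$$
computed conditionally on the state before the jump. Its size is at most $B+\sigma_{\tau-}/b^2$.

Consider the successive times at which $W$ has moved by at least $2B$ since the previous such time. If $\sigma\le B$ at one of them, Kolmogorov's inequality bounds the conditional probability of another by $1/4$. Therefore
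$$\Pr\big(\sup_\tau|W_\tau-W_0|>CBq,\ \sup_\tau\sigma_\tau\le B\big)\le e^{-q}.\tag{11}$$

Let $Z_\tau=\mathbb E_j[\|\delta(X_t)\|^2\mid X_\tau]$. By conditioning, the results of Section A.3 apply from time $\tau$ onward. In particular, $\|\delta(X_\tau)\|^2\le CZ_\tau$.

The identity $\nabla_a\|\delta\|^2=2\langle\delta,\nabla_a\delta\rangle+\|\nabla_a\delta\|^2$ and the operator norm bound give $\Gamma(\|\delta\|^2)\le C(\|\delta\|^2+\Gamma(\delta))$. If $Z_\tau\ge1$, the conditional versions of (5) and (8) yield
$$\operatorname{Var}(\|\delta(X_t)\|\mid X_\tau)\le\frac{\operatorname{Var}(\|\delta(X_t)\|^2\mid X_\tau)}{Z_\tau}\le C\log d.$$
If $Z_\tau<1$, the left side is at most $1$. Applying (11) to $g=\|\delta\|$ shows that, outside an event of probability $e^{-q}$,
$$\sup_\tau\sqrt{Z_\tau}\le\zeta:=\sqrt{I(t)}+Cq\sqrt{\log d}.$$
This proves the first claim.

For $g=\ell$, (5) and (7) give $\sigma_\tau^2\le CtZ_\tau$. Apply (11) with $B=C(1+\sqrt t\,\zeta)$. Outside a further event of probability $e^{-q}$,
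$$|\ell(X_t)-D(t)|\le Cq\sqrt{tI(t)}+Cq^2\sqrt{\log d}.$$
By (9), $tI(t)\le C(D(t)+1)\log d$. The second claim follows from the arithmetic–geometric mean inequality. ∎

**Proof of Theorem 5.1.** Put $q=\log(160K/\varepsilon)$ and $D_*=4C_0q^2\log d$. Fix an ordered pair $(i,j)$.

*One polynomial for two classes.* Suppose that $D(s)\le2D_*$ and $t/s\le1-c/\log d$. Apply Lemma A.2 under class $i$ with degree $k_1=\lceil Cq^2\log^2d\rceil$. For any $h$ with values in $[0,1]$, the event $|P-T_{t/s}h|>1/8$ then has probability at most $e^{-4D_*-q}$ under class $i$. Under class $j$, Lemma A.3 gives $\ell(X_s)\le4D_*$ except with probability $2e^{-q}$. By change of measure, the event has probability at most $3e^{-q}$ under either class.

*Pairs with $D(1)\le2D_*$.* Take $s=1$, $t=1/2$ and $h=\mathbf 1\{\hat y=j\}$, and set $P_{ij}=P$. The functions $H_j=T_{1/2}\mathbf 1\{\hat y=j\}$ sum to one, and $\mathbb E(1-H_y)\le\alpha$. So outside one event of probability at most $8\alpha$, common to all pairs, $H_y\ge7/8$ and every other $H_j$ is at most $1/8$.

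*Pairs with $D(1)>2D_*$.* Choose $s$ with $D(s)=2D_*$, and let $t=2^{-1/\nu(s)}s$. Then $\nu(s)\le C\log d$, and Theorem 4.5 gives $D(t)\ge D_*$. Take $h=\mathbf 1\{\ell\ge q\}$.

Under class $j$, Lemma A.3 gives $h(X_t)=1$ except with probability $2e^{-q}$. Under class $i$, we have $h(X_t)=0$ except with probability $e^{-q}$, because $\mathbb E_ie^\ell=1$. By Markov's inequality, $P(X_s)\ge3/4$ under $j$ and $P(X_s)\le1/4$ under $i$, each except with probability $19e^{-q}$.

It remains to express this in terms of $X$. Write $X_s=(\xi_a(X_a))_a$, where $\xi_a(l)$ counts the successes among the first $l$ terms of an independent Bernoulli$(s)$ sequence. Fix these sequences so that the two failure probabilities sum to at most $38e^{-q}$. Outside one event of probability $\varepsilon/2$, all coordinates of $X$ are at most $B=\lceil C\log(d/\varepsilon)\rceil$. Replace each $\xi_a$ by its interpolating polynomial on $\{0,\dots,B\}$. This defines $P_{ij}$, of degree at most $k_1B$.

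Each label belongs to fewer than $2K$ ordered pairs. The total failure probability is at most $8\alpha+\varepsilon/2+76Ke^{-q}\le8\alpha+\varepsilon$. ∎

### A.5 Proof of Theorem 5.2

*Small loss implies small error.* We use the standard comparison with a regular simplex (Graf et al., 2021; Awasthi et al., 2022). Let $\Theta$ be the Gram matrix of the class means of $f$. Let $V=1-\operatorname{tr}\Theta/K$ be the intra-class variance. The spectral gap and Jensen's inequality give
$$\mathcal L(f)\ge-\beta+\beta\gamma V+\Psi(\Theta),\qquad\Psi(\Theta)=\mathbb E\log\frac1M\sum_le^{\beta\Theta_{yy_l}},$$
where $y,y_1,\dots,y_M$ are independent uniform labels. Let $\Theta^*$ be the Gram matrix of a unit regular simplex $v_1,\dots,v_K$, and put $\mathcal L_*=-\beta+\Psi(\Theta^*)$.

Let $w$ be the expected total softmax weight of same-class negatives at $\Theta^*$. By concavity, $w\le e^{\beta'}/(e^{\beta'}+K-1)$. The gradient $\nabla\Psi(\Theta^*)$ has diagonal entries $\beta w/K$ and off-diagonal entries $\beta(1-w)/(K(K-1))$. Since $\mathbf 1^\top\Theta\mathbf 1\ge0=\mathbf 1^\top\Theta^*\mathbf 1$,
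$$\langle\nabla\Psi(\Theta^*),\Theta-\Theta^*\rangle\ge-\beta\frac{Kw-1}{K-1}V\ge-\beta\gamma_*V.$$

Call class $i$ *bad* if $\Theta_{ii}-\Theta_{ij}\le1/2$ for some $j\ne i$. The entries of row $i$ of $\Theta-\Theta^*$ then have variance at least $1/(8K)$. The Hessian of log-sum-exp is the variance under the softmax weights, and each weight is at least $e^{-2\beta}/M$. Taylor's theorem and $M\ge2$ give
$$\mathcal L(f)-\mathcal L_*\ge\frac{\beta\gamma}2V+\frac{\beta^2e^{-2\beta}}{32K}\Pr(y\text{ is bad}).$$
A view from any other class is misclassified only if its representation is at distance at least $1/4$ from its class mean. Therefore
$$\mathrm{Err}(f)\le\Pr(y\text{ is bad})+16V\le C_\beta K(\mathcal L(f)-\mathcal L_*).\tag{12}$$

*Small loss is attainable.* Apply Theorem 5.1 with $\varepsilon'=\varepsilon/(C_\beta K)$. Let $f_*\in\mathcal F_k$ be the normalization of
$$\sum_j\mathrm{ReLU}\Big(1-\sum_{i\ne j}\mathrm{ReLU}(3-4P_{ij})\Big)v_j.$$
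Then $f_*(X)=v_y$ except with probability $8\alpha+\varepsilon'$. An incorrect anchor or positive changes the loss by at most $4\beta$. Each incorrect negative changes it by at most $e^{2\beta}/M$. Thus $\mathcal L(f_*)\le\mathcal L_*+C_\beta(\alpha+\varepsilon')$.

*Uniform convergence.* The class has $W\le CK^3m(d+1)^k$ parameters. Comparing an output coordinate with a threshold takes $O(W)$ arithmetic operations and comparisons. A class with $W$ parameters decided by $T$ such operations has VC dimension $O(WT)$ (Goldberg and Jerrum, 1995). So each output coordinate has pseudo-dimension $O(W^2)$.

On $O(nM)$ points, $\mathcal F_k$ therefore has a sup-norm $\varepsilon'$-cover of logarithmic size $O(mW^2\log(nMm/\varepsilon'))$ (Anthony and Bartlett, 1999, Theorem 12.2). The loss is bounded by $2\beta$ and is $4\beta$-Lipschitz in this norm. Symmetrization and Hoeffding's inequality bound the uniform deviation by $C_\beta\varepsilon'$, with probability at least $0.99$, for the stated $n$. Comparing $f$ with $f_*$ and applying (12) completes the proof. ∎

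### A.6 Proof of Theorem 5.3

**Lemma A.4.** *Let $P$ be a polynomial of degree at most $k$.*

*(i) Under any class, $\|P(X)\|_q\le C_{k,q}\|P(X)\|_2$ for every finite $q$.*

*(ii) For $c/d\le s\le1$ and any classes $i,l$, we have $(\mathbb E_lP(X_s)^4)^{1/4}\le d^{C_k}(\mathbb E_iP(X_s)^2)^{1/2}$.*

**Proof.** (i) For $q=4$, we induct on $k$, over all image laws satisfying the assumptions. Apply the inductive hypothesis to $\nabla_aP$ under the view law $\lambda_ap_1/\lambda_a(0)$. Together with (3), it gives
$$\|\Gamma(P)\|_2\le\sum_a\|\lambda_a(\nabla_aP)^2\|_2\le C_k\mathbb E\Gamma(P)\le C_k\|P\|_2^2.$$
Since $\Gamma(P^2)\le C(P^2\Gamma(P)+\Gamma(P)^2)$, inequality (5) yields $\|P\|_4^4\le C_k(\|P\|_2^4+\|P\|_4^2\|P\|_2^2)$. This proves the case $q=4$. Applying it to $P^2,P^4,\dots$ gives every $q$.

(ii) On feasible views, write $P(x)=\sum_wc_w\binom xw$, summing over feasible $w$ with $|w|\le k$. We have $\mathbb E_iU^w\ge b^{|w|}$. For $|w|=k$, (2) therefore gives $c_w^2\le k!(bs)^{-k}\mathbb E_iP^2$. There are at most $(d+1)^k$ basis functions, each with fourth moment at most $d^{C_k}$ in every class. Subtract the top-degree part and induct. ∎

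In Steps 1–4, constants may depend on $\kappa$.

**Step 1: splitting any set of classes.** We show that there is a constant $k_0$, independent of $K$, with the following property. For every $S\subseteq[K]$ with $|S|\ge2$, some polynomial $Q$ of degree at most $k_0$ satisfies
$$\min_{l\in S}\mathbb E_lQ=0,\qquad\max_{l\in S}\mathbb E_lQ=1,\qquad\max_{l\in S}\operatorname{Var}_lQ\le d^{-\kappa/2}.\tag{13}$$

Fix $i\in S$ and a large constant $D_0$. For $l\in S\setminus\{i\}$, let $D_l,I_l,\ell_l,\delta_l$ refer to the pair $(i,l)$. Let $s$ be the first time at which $\max_lD_l(s)=2D_0$, and let $j$ attain this maximum. By (S) and (10), $c/d\le s\le CD_0d^{-\kappa}$.

For large $d$, the exponent $\nu(s)$ of the pair $(i,j)$ is therefore at most a constant $\nu_0$ that does not depend on $D_0$. Also, (9) gives $sI_l(s)\le CD_0$ for every $l$.

Put $t=2^{-1/\nu_0}s$. Then $D_j(t)\ge D_0$, while (5), (7) and (9) give $\operatorname{Var}_j\ell_j(X_t)\le CD_0$. Fix $D_0$ so large that $h=\mathbf 1\{\ell_j\ge D_0/2\}$ has $\mathbb E_jh(X_t)\ge7/8$ and $\mathbb E_ih(X_t)\le1/8$. Let $H$ and $P$ be given by Lemma A.2 under class $i$, with degree $k_0$ to be chosen. Then $\mathbb E_iP\le1/8$ and $\mathbb E_iP^2\le1$.

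Apply Lemma A.3 with $q=\log^2d$. For a constant $C_1$, the event
$$\mathcal A_l=\Big\{\int_0^s\|\delta_l(X_\tau)\|^2d\tau\le C_1\Big\}$$
has probability at least $1-2e^{-\log^2d}$ under class $l$. The coordinates of $\delta_l$ sum to zero, so for each fixed $\theta\ge1$,
$$\sum_a\lambda_a^l\big((\lambda_a^l/\lambda_a^i)^\theta-1\big)\le C_\theta\|\delta_l\|^2.$$
Thus $\exp(\theta\ell_l(X_\tau)-C_\theta\int_0^\tau\|\delta_l\|^2)$ is a supermartingale under class $l$. It follows that
$$\mathbb E_l[e^{\theta\ell_l(X_s)};\mathcal A_l]\le C_\theta'.\tag{14}$$

With $\theta=1$, change of measure and Cauchy–Schwarz give $\mathbb E_j[|P-H|;\mathcal A_j]\le C2^{-ck_0/\nu_0}$. Fix $k_0$ to make this at most $1/8$. By Lemma A.4(ii), the complement of $\mathcal A_j$ contributes $o(1)$. Hence $\mathbb E_jP-\mathbb E_iP\ge1/2$.

With $\theta$ large, (14) shows that $\Pr_l(e^{\ell_l(X_s)}>d^{\kappa/4})$ is smaller than any fixed inverse power of $d$. Use change of measure off this event and Lemma A.4(ii) on it. This gives $\mathbb E_lP^2\le2d^{\kappa/4}$.

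The polynomial $T_sP$, evaluated at $X$, has the same class means as $P(X_s)$. By (5), the identity $\nabla_aT_s=sT_s\nabla_a$, Jensen's inequality and (3),
$$\operatorname{Var}_l(T_sP)\le Cs^2\,\mathbb E_l\Gamma(P)(X_s)\le Ck_0s\,\mathbb E_lP^2\le Cd^{-3\kappa/4}.$$
An affine rescaling proves (13).

**Step 2: approximating the class indicators.** Let $K$ be fixed. We prove the following by induction on $|S|$. For every $i\in S$ and $A>0$, some polynomial of constant degree is within $d^{-A}$ of $\mathbf 1\{l=i\}$ in $L^2$ under each class $l\in S$. If $|S|=1$, take the constant $1$.

Otherwise, take $Q$ from (13) and put $z_l=\mathbb E_lQ$. Split $S=S_1\cup S_2$ at a gap of at least $1/K$ among these numbers, with $i\in S_1$. Let $P_1$ be given by the inductive hypothesis for $S_1$ and exponent $A+1$. By Lemma A.4(ii), its $L^4$ norm is at most $d^{O(1)}$ in every class. For an integer $q$, define
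$$\chi(z)=1-\prod_{l\in S_1}\Big(1-\prod_{l'\in S_2}\Big(\frac{z-z_{l'}}{z_l-z_{l'}}\Big)^q\Big)^q.$$
Its degree and coefficients are bounded in terms of $K$ and $q$. For each $l\in S$, the polynomial $\chi-\mathbf 1\{l\in S_1\}$ vanishes to order $q$ at $z_l$.

By Lemma A.4(i), $\chi(Q)-\mathbf 1\{l\in S_1\}$ has $L^4$ norm $O(d^{-\kappa q/4})$ under class $l$. For large $q$, Hölder's inequality shows that $\chi(Q)P_1$ completes the induction.

**Step 3: proof of (a).** Let $\mathcal V$ be the space of polynomials of degree at most $k$ on feasible views, with the $L^2$ norm of the mixture. Write $\mathcal W(g)=\mathbb E\operatorname{Var}(g\mid y)$. Then
$$\gamma\mathcal W(g)\le\|g\|^2-\mathbb Eg(X)g(X^+)\le\mathcal W(g).\tag{15}$$

Put $\epsilon=d^{-A-1}$. Apply Lemma A.4(ii) and Chebyshev's inequality in an orthonormal basis of $\mathcal V$. With $d^{O(1)}$ images and probability at least $1-d^{-2}$, the empirical versions of $\|g\|^2$ and $\mathbb Eg(X)g(X^+)$ are accurate to $\epsilon\|g\|^2$ for all $g\in\mathcal V$.

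Step 2 supplies a $K$-dimensional subspace on which $\mathcal W(g)\le\epsilon\|g\|^2$. By (15) and the min-max principle, the top $K$ generalized eigenvalues of the two empirical quadratic forms are at least $1-O(\epsilon)$. By the Eckart–Young theorem, the coordinates of a minimizer span a corresponding eigenspace. By (15) again, $\mathcal W(g)\le O(\epsilon)\|g\|^2$ on this span.

The map $g\mapsto\mathbb E[g\mid y]$ is therefore injective on the span, and hence maps it onto all functions of $y$. Choose $g_j$ in the span with $\mathbb E[g_j\mid y]=\mathbf 1\{y=j\}$. Then $\mathcal W(g_j)=O(\epsilon)$, so the linear probe $\arg\max_jg_j$ has error $O(\epsilon)\le d^{-A}$.

**Step 4: proof of (b).** Suppose that we have samples from the classes in $S$. Estimate the two forms as in Step 3, with degree $k_0$ and accuracy $1/d$. Stop if the second eigenvalue is below $1-\gamma/2$. By (15), this happens if $|S|=1$.

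If $|S|\ge2$, then $\mathcal W(g)\le2Kd^{-\kappa/2}\|g\|^2$ on the span of $1$ and $Q$, so we do not stop. In the top two-dimensional eigenspace, choose $g$ with empirical mean $0$ and variance $1$. By (15), its variance in each class of $S$ is at most $CK^2d^{-\kappa/2}\le Cd^{-3\kappa/10}$.

By Lemma A.4(i), $g$ lies within $d^{-\kappa/8}$ of its class mean, except with probability smaller than any fixed inverse power of $d$. The class means have range at least $1$, so they contain a gap of at least $1/K\gg d^{-\kappa/8}$. Threshold $g$ at the midpoint of the largest gap in its sample values. This divides $S$ into two nonempty sets of whole classes, with superpolynomially small routing error.

Recurse on each side with fresh images. There are fewer than $2K$ nodes. A union bound shows that, with probability $1-o(1)$, all estimates succeed and no training image is misrouted. The leaves then give the required classifier.

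**Step 5: proof of (c).** The event $\hat y(X_{1/2})=j$ has probability at least $1-K\alpha$ in class $j$ and at most $K\alpha$ in class $i$. Data processing gives $D_{ij}(1)\ge\rho d/2$ for large $d$. Hence $\nu(1)$ is at most a constant $\nu_1\ge1$. Theorem 4.5 gives (S) with $\kappa=1/(2\nu_1)$. ∎

### A.7 Proof of Proposition 6.1

(a) Reveal the tokens of a second image in order. Each position is kept in the view of the first image, and differs between the two images, with conditional probability at least $pb_0$. A union bound over the other images finishes the proof.

(b) Split the bits into independent blocks of length $l=\Theta(\log r)$, leaving any remainder uniform. In class $\pm$, each block has parity $\pm$ with probability $3/4$ and is otherwise uniform.

All conditional bit probabilities lie in $[1/4,3/4]$. After any conditioning, the free bits of a block are pairwise independent unless exactly two remain. So Proposition 4.4 gives local overlap.

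Choose $l$ so that $X_{1/2}$ reveals a whole block with probability at least $r^{-1/2}$. A majority vote over the revealed parities gives $\alpha\to0$. Any $l-1$ bits are uniform in both classes, which proves the claim about means.

(c) Gallager (1963) shows that there are binary $(r/2)\times r$ matrices with row weight $6$ whose kernels have minimum distance $\Omega(r)$. Let $R$ be the row space of one. The uniform law on any coset of $R$ is $\Omega(r)$-wise uniform. By counting, some $w$ is at Hamming distance at least $r/10$ from $R$.

Take the uniform laws on $R$ and $R+w$, and flip each bit independently with probability $0.01$. Assumption 4.1 holds, and the low-degree means agree. Choose $p$ so that $X_{1/2}$ keeps each bit with probability $0.98$. Except with probability $e^{-\Omega(r)}$, there are at most $0.03r$ erasures and $0.02r$ flips. In that case the view determines the coset.

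Finally, an image is a function of independent seeds, namely the row coefficients and the flips. Each seed affects at most six tokens, all of which are masked with probability at least $(1-p)^6$. The Efron–Stein decomposition in the seeds gives $\mathbb E\operatorname{Var}(h(U)\mid X)\ge(1-p)^6\operatorname{Var}h(U)$ within each class. As in Proposition 4.4, this is a spectral gap of at least $(1-p)^6$. ∎
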